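# Adaptive estimation of a quadratic functional over algebraic models and their sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent and Massart (2000) proved an oracle inequality for estimating $\|s\|^2$ in Gaussian noise by selection among linear subspaces. We strengthen it in two ways. First, a model may be any algebraic set: up to constants the penalty is that of a subspace of the same dimension, with the logarithm of the degree added to the weight. Second, the dimension and the logarithm of the degree may be computed on the $\nu$-fold Minkowski sum of the model and divided by $\nu$, at the price of multiplying the weight by $\nu$. This improves the bound for linear models as well. We deduce the minimax rate for sums of $k$ out of $M$ subspaces in least favorable position, and the cost of adaptation. We also show that the optimal rates known for sparse vectors and $l_p$-bodies remain attainable without orthogonality.

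## 1. Introduction

*The framework.* Let $L$ be an isonormal process on a separable Hilbert space $\mathbb H$. The data are

$$Y(t)=\langle s,t\rangle+n^{-1/2}L(t),\qquad t\in\mathbb H,\tag{1.1}$$

and the target is $\theta=\|s\|^2$. We assess an estimator $\hat\theta$ through

$$Z=\hat\theta-\theta-\frac{2L(s)}{\sqrt n},\qquad \|Z\|_r=(\mathbb E_s|Z|^r)^{1/r}.$$

Since $L(s)$ is $\mathcal N(0,\theta)$, a bound on $Z$ gives a risk bound, and $\hat\theta$ is efficient when $Z=o_P(n^{-1/2})$.

*Selection among linear models.* The theory for smoothness classes goes back to Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Efromovich and Low (1996). Laurent and Massart (2000) treated an arbitrary countable collection of subspaces $S_m$, with dimensions $D_m$ and weights $x_m\ge0$. With the smallest penalty it allows, their Theorem 1 gives

$$\|Z\|_r\le C(r)\left[\inf_m\left\{\operatorname{dist}^2(s,S_m)+\frac{\sqrt{D_m(x_m+1)}+x_m}{n}\right\}+\frac1n\Big(1+\sum_mD_m^{r/2}e^{-x_m}\Big)^{1/r}\right].\tag{1.2}$$

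*Later results.* Sharper bounds have been obtained for classes described in an orthonormal basis. Klemelä (2006) found exact adaptive constants for $l_p$-bodies with $p>2$. Cai and Low (2005, 2006) found the minimax and adaptive rates for $p<2$, which can beat those of Laurent and Massart by a power of $n$. For $k$-sparse vectors in $\mathbb R^M$ with $k\le\sqrt M$, Collier, Comminges and Tsybakov (2017) showed that the nonparametric part of the error is $k\log(1+M/k^2)/n$. This is the testing rate of Baraud (2002). The estimators for these sparse classes threshold independent coordinates and then correct the bias. Extensions to regression, such as Carpentier et al. (2020), rest on assumptions about the design. To our knowledge, (1.2) has remained the best bound for a general collection, and it has no counterpart for curved models.

*Method and results.* Theorem 1 below extends (1.2) to the following models. Suppose that the sum $S+\dots+S$ of $\nu$ copies of a set $S$ lies in an algebraic set of dimension $\nu D$ and degree $e^{\nu h}$. Then $S$ may be used as a model, with weight $x\geq1$ and penalty of order

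$$\frac{\sqrt{D(h+\nu x)}+h+\nu x}{n}.$$

Subspaces, with $\nu=1$ and $h=0$, give back (1.2). The choice $\nu=1$ for a curved set gives an error governed by the square root of its dimension, whatever its curvature, diameter or ambient dimension. Choices $\nu>1$ give the rate of Collier, Comminges and Tsybakov for every design, and the rates of Cai and Low for every frame.

Section 2 presents the theorem and Section 3 its applications, with lower bounds. Sections 4 and 5 contain the proofs.

## 2. Selection among algebraic models

### 2.1. The models

For $S\subset\mathbb H$ and an integer $\nu\ge1$, write $S^{+\nu}=\{s_1+\dots+s_\nu:s_i\in S\}$.

**Definition 1.** A subset of a Hilbert space has *type* $(D,H)$ if it lies in a finite-dimensional subspace $E$ and is covered by irreducible algebraic varieties of $E+iE$ whose complex dimensions are at most $D$ and whose degrees sum to at most $e^H$.

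A nonempty set $S\subset\mathbb H$ is a *model with parameters* $(d,\nu,D,h)$ if there is a subspace $U$ of dimension at most $d$ such that the orthogonal projection of $S^{+\nu}$ on $U^\perp$ has type $(\nu D,\nu h)$ in $U^\perp$.

A union of $M$ subspaces of dimension at most $D$ has type $(D,\log M)$. A set of type $(D,H)$ is a model with parameters $(0,1,D,H)$. A subspace of dimension $d$ is a model with parameters $(d,1,0,0)$.

### 2.2. The procedure

We describe the ideas for $n=1$. The construction is carried out in Section 4.

Suppose that a statistic $T$ satisfies

$$\mathbb E_s\exp\{\lambda(T-\theta-2L(s))\}\le1\quad\text{for every }s\in\mathbb H.$$

Then $T-x/\lambda$ exceeds $\theta+2L(s)$ with probability at most $e^{-x}$, so many such statistics can be combined by a supremum. This use of one-sided estimators is due to Laurent and Massart. What we need is such a statistic for each model, with small bias $b(s)=\theta-\mathbb E_sT$ on that model.

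*Curved models.* We integrate $\exp\{\lambda(2Y(z)-\|z\|^2)\}$ over $z$ instead of maximizing it, as in exponential weighting [Leung and Barron (2006)]. The integral is taken over the complex variety, which is a minimal surface. Minimality forces the resulting Gibbs measure to be at least as spread out as in the flat case. The leading term of the bias, proportional to the dimension, can therefore be removed as for a chi-square statistic.

*Sums of a model.* Adding a known vector $\xi$ to the data and subtracting its contribution changes the bias from $b(s)$ to $b(s+\xi)$. If $0\le b\le B$ on $S^{+\nu}$, adding one element of $S$ should raise $b$ by only $B/\nu$ on average. For a suitable random $\xi$, the bias on $S$ will thus exceed the smallest bias over $\mathbb H$ by about $B/\nu$. That smallest bias is a known constant, and most of it can be corrected.

### 2.3. The main theorem

**Theorem 1.** *Let $(S_m)_{m\in\mathcal M}$ be a finite or countable collection of models with parameters $(d_m,\nu_m,D_m,h_m)$. Let $x_m\ge1$ and set*

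$$n\operatorname{pen}(m)=\sqrt{d_mx_m}+\sqrt{D_m(h_m+\nu_mx_m)}+h_m+\nu_mx_m,\tag{2.1}$$

$$\Sigma_r=\sum_{m\in\mathcal M}\Big(\frac{n\operatorname{pen}(m)}{x_m}\Big)^re^{-x_m}.$$

*Assume that $\Sigma_0<\infty$. There are statistics $T_m$, each a convex function of finitely many coordinates of $Y$, such that*

$$\hat\theta=\sup_{m\in\mathcal M}\{T_m-4\operatorname{pen}(m)\}$$

*is almost surely finite and satisfies, for all $s\in\mathbb H$ and $r>0$,*

$$\|Z\|_r\le C(r)\left[\inf_{m\in\mathcal M}\big\{\operatorname{dist}^2(s,S_m)+\operatorname{pen}(m)\big\}+\frac{\Sigma_r^{1/r}}n\right].\tag{2.2}$$

*Moreover $\mathbb P_s(Z>0)\le\Sigma_0$, and for all $m\in\mathcal M$ and $v\ge1$,*

$$\mathbb P_s\Big(-Z>\big(\operatorname{dist}(s,S_m)+6\sqrt{v\operatorname{pen}(m)}\big)^2\Big)\le e^{-vx_m}.\tag{2.3}$$

**Comments.** (i) To recover (1.2), give each subspace the parameters $(D_m,1,0,0)$ and the weight $x_m+1$, and add the model $\{0\}$ with weight 1. Then $\Sigma_r\le1+2^r\sum_mD_m^{r/2}e^{-x_m}$.

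(ii) The estimator does not depend on $r$, and $C(r)$ depends on nothing else. For a single model with weight 1, the remainder in (2.2) is at most the penalty.

(iii) The improvement concerns orders of magnitude, and we have not optimized the constants. When $\nu_m>1$, the statistic $T_m$ comes from a separation and compactness argument. We make no claim about computing it efficiently.

## 3. Applications

### 3.1. Curved models

Let $\phi_1,\dots,\phi_k:\mathbb R^q\to\mathbb H$ be polynomial maps of degree at most $a$, where $a\ge1$. Consider the set

$$S=\Big\{\sum_{j=1}^k\beta_j\phi_j(\xi):\ \beta\in\mathbb R^k,\ \xi\in\mathbb R^q\Big\}.\tag{3.1}$$

**Corollary 1.** (i) *For every nonempty set $S$ of type $(D,H)$ there is an estimator such that, for all $s$ and $r$,*

$$\|Z\|_r\le C(r)\Big[\operatorname{dist}^2(s,S)+\frac{\sqrt{D(H+1)}+H+1}n\Big].$$

(ii) *The set (3.1) has type $\big(k+q,\ q\log(ea(k+q)/q)\big)$.*

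(iii) *Let $q=1$, $\mathbb H=\mathbb R^k\otimes\mathbb R^{a+1}$ and $\phi_j(\xi)=e_j\otimes(1,\xi,\dots,\xi^a)$. For any subspaces and weights for which the series in (1.2) converges, the supremum over $s\in S$ of the infimum in (1.2) is at least $\sqrt{k(a+1)}/n$.*

**Comments.** (i) Take $a=k\ge2$ in the last example. Our error is $O(\sqrt{k\log k}/n)$, while no use of (1.2) gives less than order $k/n$. For fixed $k$ and large $a$, the two orders are $(\log a)/n$ and $\sqrt a/n$.

(ii) Single-index regression with an unknown polynomial link, $s_i=P(\langle X_i,\xi\rangle)$ with $\deg P<k$, has the form (3.1). The corollary applies with $D=k+q$ and $H=2q\log(ek)$, for every design and with no bound on $P$ or $\xi$.

### 3.2. Sums of arbitrary subspaces

Let $F_1,\dots,F_M$ be subspaces of dimension at most $q$, and write $F_A=\sum_{j\in A}F_j$. For $1\le k\le M$ and $x\ge1$, put

$$S_k=\bigcup_{|A|=k}F_A,\qquad \Lambda=\log\Big(1+\frac Mk(e^{x/k}-1)\Big),\qquad \psi(k,x)=\frac kn\big(\sqrt{q\Lambda}+\Lambda\big).$$

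**Theorem 2.** (i) *Whatever the position of the $F_j$, the set $S_k$ is a model whose penalty for the weight $x$ is at most $C\psi(k,x)$, where $C$ is an absolute constant.*

(ii) *Let the $F_j$ be mutually orthogonal and of dimension $q$. If an estimator satisfies $\mathbb P_0(\hat\theta>\psi(k,x)/6)\le e^{-x}/16$, then for some $s\in S_k$,*

$$\mathbb P_s\big(\min(\theta-\hat\theta,\,-Z)\ge\psi(k,x)/6\big)\ge1/4.$$

**Comments.** (i) Take $x=1$, so that $\Lambda\asymp\log(1+M/k^2)$. Since $0\in S_k$, Theorems 1 and 2 give

$$\sup_{\mathbb H,F_1,\dots,F_M}\ \inf_{\hat\theta}\ \sup_{s\in S_k}\|Z\|_r\asymp\psi(k,1),$$

with constants depending only on $r$. Orthogonal subspaces are thus least favorable up to a constant. For larger $x$, the theorem identifies the price of being accurate at $s=0$, which is the cost of adaptation.

(ii) For $q=1$ the target is $\|X\beta\|^2$ with $\beta$ $k$-sparse. The rate of Collier, Comminges and Tsybakov (2017) therefore holds for every matrix $X$. For $k\le\sqrt M$ it is $k\log(1+M/k^2)/n$, whereas (1.2), applied to the $F_A$ and their span, gives $\min\{k\log(eM/k),\sqrt M\}/n$. For orthogonal groups, the corresponding testing rate is due to Kotekal and Gao (2023).

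(iii) The case $k=1$ shows that the dependence on $(D,H)$ in Corollary 1(i) cannot be improved. This is optimality over all sets of a given type. A particular set may be easier.

### 3.3. Adaptation over a collection of subspaces

Consider now any countable collection of finite-dimensional subspaces $F_j$, with weights $w_j$ such that $\sum_je^{-w_j}\le1$. For an integer $t\ge0$, set

$$U_t=\sum_{w_j\le t}F_j,\qquad d_t=\dim U_t,\qquad N_t=\sum_{w_j>t}e^{t-w_j}.$$

For a finite, possibly empty, set $A\subset\{j:w_j>t\}$, let $D_A=\dim F_A$ and

$$y_{t,A}=\sum_{j\in A}(w_j-t),\qquad u=t+\log(e+d_t+D_A+y_{t,A}),\qquad v=y_{t,A}+\sqrt{N_tu}+u.$$

**Theorem 3.** *For each $r>0$ there is an estimator such that, for all $s\in\mathbb H$,*

$$\|Z\|_r\le C(r)\inf_{t,A}\Big\{\operatorname{dist}^2(s,U_t+F_A)+\frac{\sqrt{d_tu}+\sqrt{D_Av}+v}n\Big\}.$$

Each summand receives a discount $t$ on its weight. A union bound over all sums would charge $N_t$ for this discount, whereas the theorem charges $\sqrt{N_tu}$.

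**Corollary 2.** *Let $(\phi_j)_{j\ge1}$ be any sequence in $\mathbb H$. For real $J\ge1$ and finite $A\subset\{j>J\}$, let $S_{J,A}$ be the span of the $\phi_j$ with $j\le J$ or $j\in A$. There is an estimator such that, for all $s$,*

$$\|Z\|_2\le C\inf_{J,A}\Big\{\operatorname{dist}^2(s,S_{J,A})+\frac1n\sum_{j\in A}\log\frac{ej}J+\frac{\sqrt{J\log(1+J)}}n\Big\}.\tag{3.2}$$

*Suppose in addition that $\|\sum\beta_j\phi_j\|^2\le\sum\beta_j^2$ for all $\beta\in l_2$. Let $0<p<2$, $\alpha'>0$ and $nR^2\ge1$. Whenever $s=\sum\beta_j\phi_j$ with $\sum j^{p\alpha'}|\beta_j|^p\le R^p$, the same estimator satisfies*

$$\mathbb E_sZ^2\le\frac{C(p,\alpha')}{n^2}\,(nR^2)^{p/(1+2p\alpha')}\big(\log(1+nR^2)\big)^{2p\alpha'/(1+2p\alpha')}.\tag{3.3}$$

**Comments.** Put $\alpha=\alpha'-1/2+1/p$. By (3.3), the estimator is efficient when $\alpha>1/(2p)$. Laurent and Massart required $\alpha>\min(1/2,1/p-1/4)$. For an orthonormal basis, (3.3) is the rate of Cai and Low (2006), who showed it to be the optimal adaptive rate when $\alpha<1/(2p)$. Here it holds for every frame, after normalization, with no incoherence condition.

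## 4. Proof of the main theorem

Dilations preserve the parameters of a model. Replacing $Y$ by $\sqrt nY$, we may therefore take $n=1$.

### 4.1. Conservative functions

Let $E$ be a Euclidean space and $\varepsilon$ a standard Gaussian vector in $E$. For a convex function $f:E\to\mathbb R$ and $s\in E$, write

$$W_s=f(s+\varepsilon)-\|s\|^2-2\langle s,\varepsilon\rangle,\qquad b(s)=-\mathbb EW_s.$$

Given $\lambda>0$, call $f$ *$\lambda$-conservative* if $\mathbb Ee^{\lambda W_s}\le1$ for every $s\in E$. Its *bias* $b$ is then nonnegative by Jensen's inequality, and finite because $f$ has an affine minorant. We shall use

$$-\log(1-2\lambda)-2\lambda\le4\lambda^2,\qquad 0<\lambda\le1/4,\tag{4.1}$$

and four elementary rules.

(a) A $\lambda$-conservative function is $\tau$-conservative for $0<\tau\le\lambda$.

(b) If $f_1,f_2$ are $\lambda$-conservative on orthogonal spaces, then so is $f_1(y_1)+f_2(y_2)$ on their sum, and the biases add.

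(c) The zero function is $\lambda$-conservative for $\lambda\le1/2$, since $\mathbb Ee^{\lambda W_s}=e^{-\lambda(1-2\lambda)\|s\|^2}$.

(d) In dimension $d$ and for $\lambda\le1/4$, the function $\|y\|^2+\frac d{2\lambda}\log(1-2\lambda)$ is $\lambda$-conservative with bias at most $2\lambda d$. This follows from the chi-square Laplace transform and (4.1).

**Lemma 1.** *If $f$ is $\lambda$-conservative, then $\sqrt b$ is 1-Lipschitz, and for every real $\mu\le\lambda$,*

$$\log\mathbb Ee^{\mu W_s}\le-\mu(1-\mu/\lambda)\,b(s).\tag{4.2}$$

**Proof.** The function $\|s\|^2-b(s)=\mathbb Ef(s+\varepsilon)$ is convex. If $2g$ is a subgradient at $s$, then for every $t$,

$$0\le b(s+t)\le b(s)+2\langle s-g,t\rangle+\|t\|^2.$$

Taking $t=g-s$ gives $\|s-g\|^2\le b(s)$. Hence $b(s+t)\le(\sqrt{b(s)}+\|t\|)^2$.

For (4.2) we use Theorem 1 of Chen (2024). It states that if $G$ is convex and $G(\varepsilon)$ has all exponential moments, then $\mu\mapsto\mu^{-1}\log\mathbb Ee^{\mu G(\varepsilon)}$, with value $\mathbb EG(\varepsilon)$ at 0, is convex on $\mathbb R$.

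As a function of $\varepsilon$, $W_s$ is an increasing limit of maxima of finitely many affine functions. By monotone and dominated convergence, $\Phi(\mu)=\mu^{-1}\log\mathbb Ee^{\mu W_s}$ is finite and convex on $(-\infty,\lambda]$. We have $\Phi(0)=-b(s)$ and $\Phi(\lambda)\le0$. So $\Phi(\mu)$ lies below $-(1-\mu/\lambda)b(s)$ for $0\le\mu\le\lambda$ and above it for $\mu<0$. Multiplying by $\mu$ gives (4.2). □

### 4.2. An inequality for algebraic sets

Identify $\mathbb C^N$ with $\mathbb R^{2N}$, with its real inner product. Let $V\subset\mathbb C^N$ be an irreducible variety of dimension $k$. Let $\sigma$ be its $2k$-dimensional volume measure, a unit mass if $k=0$. We need two classical facts.

First, the ratio of $\sigma(B(a,t))$ to $\pi^kt^{2k}/k!$ is at most $\deg V$ for every ball, and at least 1 when $a\in V$ [Chirka (1989), Chapter 3]. Integrating in $t$ gives, for all $\kappa>0$,

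$$\mathbf 1_{\{a\in V\}}\le\Big(\frac\kappa\pi\Big)^k\int e^{-\kappa\|z-a\|^2}\,d\sigma(z)\le\deg V.\tag{4.3}$$

Such integrals are the Gaussian areas used by Colding and Minicozzi (2012).

Second, $V$ is locally area minimizing and has no boundary [Federer (1969), 5.4.19], so its first variation vanishes. If $P_z$ is the orthogonal projection on the real tangent space at a regular point $z$, this means that

$$\int\operatorname{tr}\big(P_z\,\nabla X(z)\big)\,d\sigma(z)=0\tag{4.4}$$

for every compactly supported $C^1$ vector field $X$ on $\mathbb R^{2N}$.

**Lemma 2.** *Let $K\subset E$ be a nonempty set of type $(D,H)$, with covering varieties in $E+iE$, and let $0<\lambda\le1/4$. There is a $\lambda$-conservative function on $E$ whose bias on $K$ is at most $H/\lambda+4\lambda D$.*

**Proof.** Let $V_j$ be the covering varieties, with dimensions $k_j$ and volume measures $\sigma_j$. On the Euclidean space $E+iE=\mathbb R^{2N}$, define

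$$\omega=e^{-H}\sum_j\Big(\frac{\lambda(1-2\lambda)}\pi\Big)^{k_j}\sigma_j,\qquad F(y)=\frac1\lambda\log\int e^{\lambda(2\langle y,z\rangle-\|z\|^2)}\,d\omega(z).$$

The function $F$ is convex, and $F(y)\le\|y\|^2$ by (4.3). The associated variable $W_s$ satisfies

$$e^{\lambda W_s}=\int e^{2\lambda\langle\varepsilon,z-s\rangle-\lambda\|z-s\|^2}\,d\omega(z).$$

By (4.3), $\mathbb Ee^{\lambda W_s}=\int e^{-\lambda(1-2\lambda)\|z-s\|^2}d\omega(z)\le1$. Thus $F$ is $\lambda$-conservative.

Now let $s$ belong to one of the varieties, with dimension $k$ and volume measure $\sigma$. Keeping only that term of $\omega$,

$$\lambda W_s\ge-H+k\log(1-2\lambda)+\varphi(\varepsilon),\tag{4.5}$$

where

$$\varphi(w)=\log\Big[\Big(\frac\lambda\pi\Big)^k\int e^{2\lambda\langle w,z-s\rangle-\lambda\|z-s\|^2}\,d\sigma(z)\Big].$$

We claim that $\mathbb E\varphi(\varepsilon)\ge2\lambda k$. If $k=0$, then $\varphi=0$ and there is nothing to prove.

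Let $k\ge1$. Fix $w$, put $a=s+w$, and let $Q$ be the probability measure proportional to $e^{-\lambda\|z-a\|^2}d\sigma(z)$, with mean $\bar z$. The Laplacian of $\varphi$ is

$$\Delta\varphi(w)=4\lambda^2\int\|z-\bar z\|^2\,dQ(z).$$

Apply (4.4) to $X(z)=(z-c)e^{-\lambda\|z-a\|^2}$. A cutoff justifies this because $\sigma$ has polynomial growth. Since $\operatorname{tr}P_z=2k$, we obtain

$$\int\langle P_z(z-a),z-c\rangle\,dQ(z)=\frac k\lambda\qquad\text{for every }c.$$

The choice $c=a$ gives $\int\|P_z(z-a)\|^2dQ=k/\lambda$. The choice $c=\bar z$ and the Cauchy–Schwarz inequality then give $\int\|z-\bar z\|^2dQ\ge k/\lambda$.

Therefore $\Delta\varphi\ge4\lambda k$, so $\varphi(w)-\lambda k\|w\|^2/N$ is subharmonic on $\mathbb R^{2N}$. Its Gaussian mean is at least $\varphi(0)$, which is nonnegative by (4.3). As $\mathbb E\|\varepsilon\|^2=2N$, the claim follows.

By (4.5) and (4.1), the bias of $F$ on $K$ is at most $H/\lambda+4\lambda D$. Finally, for $y\in E$ put $f(y)=\mathbb EF(y+i\varepsilon')$, where $\varepsilon'$ is standard Gaussian in $E$. This function is finite and convex. It has the same bias as $F$ at points of $E$, and it is $\lambda$-conservative by Jensen's inequality. □

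### 4.3. From a sum to its terms

**Lemma 3.** *Let $K\subset E$ be nonempty and $B>0$. Suppose that some $\lambda$-conservative function on $E$ has bias at most $B$ on $K^{+\nu}$. Then some $(\lambda/\nu)$-conservative function on $E$ has bias at most $2B/\nu$ on $K$.*

**Proof.** Let $f$, $W_s$ and $b$ refer to the given function. Put $\tau=\lambda/\nu$, $\rho=1-1/\nu$ and $\gamma=2B/\nu$. For a finitely supported probability $\mu$ on $E$, define

$$f_\mu(y)=\int\big[f(y+\xi)-2\langle y,\xi\rangle-\|\xi\|^2\big]\,d\mu(\xi),\qquad b_\mu(s)=\int b(s+\xi)\,d\mu(\xi).$$

The function $f_\mu$ is convex. Its error at $s$ is $W^\mu_s=\int W_{s+\xi}\,d\mu(\xi)$, so its bias is $b_\mu$. Hölder's inequality and (4.2) give

$$\log\mathbb Ee^{\tau W_s^\mu}\le-\tau\rho\,b_\mu(s).\tag{4.6}$$

*Step 1: finitely many points.* Let $K_0\subset K$ and $E_0\subset E$ be finite and nonempty. We claim that some $\mu$ satisfies

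$$b_\mu(s)-\rho\,b_\mu(t)\le\gamma\qquad\text{for all }(s,t)\in K_0\times E_0.\tag{4.7}$$

Suppose not. As $\mu$ varies, the arrays on the left form a convex set disjoint from $(-\infty,\gamma]^{K_0\times E_0}$. Separating the two sets gives a probability $\pi$ on $K_0\times E_0$ such that

$$\int\big[b(s+\xi)-\rho\,b(t+\xi)\big]\,d\pi(s,t)\ge\gamma\qquad\text{for every }\xi\in E.\tag{4.8}$$

Let $(s_i,t_i)$, $1\le i\le\nu$, be independent with law $\pi$. We exchange the summands one at a time, as in Lindeberg's method. Set

$$g_j=\mathbb E\,b(s_1+\dots+s_j+t_{j+1}+\dots+t_\nu),\qquad0\le j\le\nu.$$

Conditioning on all pairs but the $j$th and using (4.8) gives $g_j\ge\gamma+\rho g_{j-1}$. Since $g_0\ge0$,

$$g_\nu\ge\gamma\nu(1-\rho^\nu)\ge2B(1-e^{-1})>B.$$

But $s_1+\dots+s_\nu\in K^{+\nu}$, so $g_\nu\le B$. This contradiction proves (4.7).

Consider the convex function $f_\mu+\rho\min_{E_0}b_\mu$. By (4.6) it satisfies the inequality defining $\tau$-conservative functions at every point of $E_0$. By (4.7) its bias is at most $\gamma$ on $K_0$.

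*Step 2: passage to the limit.* Choose increasing finite sets $K_j\subset K$ and $E_j\subset E$, with $\emptyset\ne K_j\subset E_j$, whose unions are dense in $K$ and $E$ respectively. Step 1 gives convex functions $f_j$ whose errors satisfy

$$\mathbb Ee^{\tau W^j_t}\le1\quad(t\in E_j),\qquad\mathbb EW_s^j\ge-\gamma\quad(s\in K_j).$$

For a fixed $s\in K_1$, these imply $\mathbb E|W_s^j|\le\gamma+2/\tau$. Hence $(f_j)$ is bounded in $L^1$ on every ball. Being convex, the $f_j$ are then locally uniformly bounded and equi-Lipschitz. A subsequence converges locally uniformly to a finite convex function $\tilde f$, with errors $\tilde W_s$.

Fatou's lemma gives $\mathbb Ee^{\tau\tilde W_t}\le1$ for $t\in\bigcup E_j$. A second application, using continuity in $t$, extends this to all $t\in E$. For $s\in\bigcup K_j$, the positive parts of the $W_s^j$ are uniformly integrable for large $j$, so $\mathbb E\tilde W_s\ge-\gamma$. The bias of $\tilde f$ is continuous by Lemma 1, and is therefore at most $\gamma$ on all of $K$. □

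### 4.4. Proof of Theorem 1

Fix $m$ and drop it from the notation. Put

$$y=h+\nu x,\qquad Q=y+\sqrt{Dy},\qquad P=\operatorname{pen}(m)=\sqrt{dx}+Q,\qquad\lambda=\frac y{4Q},\qquad\tau=\frac x{4P}.$$

Then $\lambda\le1/4$, and $\tau\le\lambda/\nu$ because $y\ge\nu x$.

Let $U$ and $E\subset U^\perp$ be the spaces in Definition 1, and let $K$ be the projection of $S_m$ on $U^\perp$. Then $K^{+\nu}\subset E$ has type $(\nu D,\nu h)$. Also $K\subset E$, since $\nu z\in K^{+\nu}$ for $z\in K$.

By Lemma 2, some $\lambda$-conservative function has bias at most $\nu(y/\lambda+4\lambda D)$ on $K^{+\nu}$. By Lemma 3 and rule (a), some $\tau$-conservative function on $E$ has bias on $K$ at most

$$2y/\lambda+8\lambda D\le10Q.$$

Add to it the function of rule (d) on $U$, whose bias is at most $2\tau d\le\sqrt{dx}$. We obtain a $\tau$-conservative function $f_m$ on $U\oplus E$ with bias at most $10P$ on $S_m$. Define $T_m=f_m(\sum_iY(e_i)e_i)$, where $(e_i)$ is an orthonormal basis of $U\oplus E$.

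Let $s\in\mathbb H$ and $W=T_m-\theta-2L(s)$. By rules (b) and (c), the composition of $f_m$ with the projection on $U\oplus E$ is $\tau$-conservative on $U+E+\mathbb Rs$. Its error at $s$ is $W$. Lemma 1 shows that $b=-\mathbb E_sW$ satisfies

$$\sqrt b\le\operatorname{dist}(s,S_m)+\sqrt{10P}.\tag{4.9}$$

*Upper deviations.* Since $4\tau P=x$, Markov's inequality gives

$$\mathbb P_s(W-4P>z)\le e^{-x-\tau z},\qquad z\ge0.$$

Taking $z=0$ and summing over $m$ yields $\mathbb P_s(Z>0)\le\Sigma_0$. The Borel–Cantelli lemma shows that $\hat\theta$ is almost surely finite. Integrating in $z$ and summing over $m$ gives

$$\mathbb E_sZ_+^r\le4^r\,\Gamma(r+1)\,\Sigma_r.\tag{4.10}$$

*Lower deviations.* By (4.2), $\log\mathbb E_se^{-\eta(W+b)}\le\eta^2b/\tau$ for every $\eta>0$. By Chernoff's bound, outside an event of probability at most $e^{-vx}$,

$$-W\le b+2\sqrt{bvx/\tau}=b+4\sqrt{bvP}.$$

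For $v\ge1$, this and (4.9) imply

$$-Z\le4P-W\le\big(\sqrt b+2\sqrt{vP}\big)^2\le\big(\operatorname{dist}(s,S_m)+6\sqrt{vP}\big)^2.$$

This is (2.3). Since $x\ge1$, integration in $v$ gives $\mathbb E_sZ_-^r\le C(r)(\operatorname{dist}^2(s,S_m)+P)^r$ for every $m$. Together with (4.10), this proves (2.2). □

## 5. Proofs of the applications

### 5.1. Proof of Corollary 1

Part (i) is Theorem 1 for one model with parameters $(0,1,D,H)$ and weight 1.

For (ii), consider the points $(\beta_j\xi^\gamma)_{0\le j\le k,\,|\gamma|\le a}$ with $\beta_0=1$ and $(\beta,\xi)\in\mathbb C^{k+q}$. They form an affine chart of the Segre–Veronese embedding of $\mathbb P^k\times\mathbb P^q$ of bidegree $(1,a)$. This variety is irreducible, of dimension $k+q$ and degree

$$\binom{k+q}qa^q\le\Big(\frac{ea(k+q)}q\Big)^q.$$

Let $E$ be the span of the coefficients of the $\phi_j$. Then $S$ lies in the image of this variety under a linear map into $E+iE$. The Zariski closure of a linear image is irreducible and has no larger dimension or degree [Heintz (1983), Lemma 2]. This proves (ii).

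For (iii), put $B=\sqrt{k(a+1)}$ and suppose that the infimum is less than $B/n$ throughout $S$. Every point of $S$ is then within distance $\sqrt{B/n}$ of a subspace $S_m$ with $D_m<B^2$ and $x_m<B$. These subspaces are proper, and they are finite in number because the series converges. Since $S$ is a cone, it lies in their union.

However, $S$ spans $\mathbb H$. The parameters $(\beta,\xi)$ mapped into any proper subspace therefore form a proper algebraic subset of $\mathbb R^{k+1}$. Finitely many such subsets cannot cover $\mathbb R^{k+1}$, a contradiction. □

### 5.2. Proof of Theorem 2

Take $n=1$ and write $\psi=\psi(k,x)$. Note that $\Lambda\ge\log(1+Mx/k^2)$ and $\Lambda\ge x/k$.

(i) If $k^2\ge Mx$, take $U=\sum_jF_j$ and the parameters $(Mq,1,0,0)$. Here $x\le M$, so the penalty is at most $2\sqrt{Mqx}$. Since $\Lambda\ge Mx/(2k^2)$, this is at most $C\psi$.

If $k^2<Mx$, take $\nu=\lceil k/x\rceil$. The set $S_k^{+\nu}$ is covered by $\binom M{\nu k\wedge M}$ subspaces of dimension at most $\nu kq$. Their number is at most

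$$\max\{1,eM/(\nu k)\}^{\nu k}\le e^{\nu k(1+\Lambda)}.$$

So $S_k$ has parameters $(0,\nu,kq,k(1+\Lambda))$. Now $\Lambda\ge\log2$ and $\nu x\le k+x$, whence $h+\nu x\le Ck\Lambda$. The penalty is again at most $C\psi$.

(ii) We use the standard second moment method, as in Baraud (2002). Let $M'=\lfloor M/k\rfloor\ge M/(2k)$ and define $u>0$ by

$$(\cosh u)^q=1+M'(e^{x/k}-1).$$

Form $k$ disjoint groups of $M'$ subspaces. Independently in each group, choose one subspace uniformly, and give it independent uniform coordinates $\pm\sqrt u$ in a fixed orthonormal basis. The sum is a random $s\in S_k$ with $\theta=kqu$.

By concavity of the logarithm, $q\log\cosh u\ge\Lambda/2$. Since $\log\cosh u\le\min(u,u^2/2)$,

$$\theta\ge k\max(\Lambda/2,\sqrt{q\Lambda})\ge\psi/3.$$

Let $s'$ be an independent copy of $s$. The likelihood ratio of the mixture with respect to $\mathbb P_0$ has second moment

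$$\mathbb Ee^{\langle s,s'\rangle}=\Big(1+\frac{(\cosh u)^q-1}{M'}\Big)^k=e^x.$$

By the Cauchy–Schwarz inequality, the mixture gives probability at most $1/4$ to $\{\hat\theta>\psi/6\}$. Hence the event $\{\hat\theta\le\psi/6,\ L(s)\ge0\}$ has probability at least $1/4$ on average over $s$. On this event, $-Z\ge\theta-\hat\theta\ge\psi/6$. □

### 5.3. Proof of Theorem 3

For a triple $m=(t,D,y)$ of nonnegative integers, let $S_m$ be the union of the spaces $U_t+F_A$ with $D_A\le D$ and $y_{t,A}\le y$. Put

$$G=e^t(e+d_t+D+y),\qquad x=(r+4)\log G,\qquad\nu=\lfloor\sqrt{N_t/x}\rfloor+1.$$

The set $S_m^{+\nu}$ is covered by the spaces $U_t+F_B$ with $D_B\le\nu D$ and $y_{t,B}\le\nu y$. The number of such $B$ is at most

$$e^{\nu y}\sum_Be^{-y_{t,B}}=e^{\nu y}\prod_{w_j>t}(1+e^{t-w_j})\le e^{\nu y+N_t}.$$

So $S_m$ has parameters $(d_t,\nu,D,h)$ with $h=y+N_t/\nu$, and

$$h+\nu x\le y+2\sqrt{N_tx}+x.$$

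Since $N_t\le e^t$, we have $n\operatorname{pen}(m)/x\le6G$. Hence

$$\Sigma_0\le\Sigma_r\le6^r\sum_{t,D,y}e^{-4t}(e+D+y)^{-4}\le C(r).$$

Given $t$ and $A$, apply (2.2) with $m=(t,D_A,\lceil y_{t,A}\rceil)$. For this model, $x\le C(r)u$ and $h+\nu x\le C(r)v$. The remainder is absorbed because $v\ge1$. □

### 5.4. Proof of Corollary 2

Apply Theorem 3 with $r=2$, $F_j=\mathbb R\phi_j$ and $w_j=2\log(j+1)$. Given $J$, take $t=\lceil2\log(J+1)\rceil$. Then $U_t$ contains every $\phi_j$ with $j\le J$, and

$$d_t\le4J,\qquad N_t\le8J,\qquad w_j-t\le2\log(j/J)\quad(j>J).$$

Given $A$, put $y=\sum_{j\in A}\log(ej/J)$ and $A'=\{j\in A:w_j>t\}$. Then $S_{J,A}\subset U_t+F_{A'}$, $D_{A'}\le y$ and $y_{t,A'}\le2y$. Moreover,

$$u\le C\log(1+J+y)\le C\log(1+J)+Cy/J.$$

The penalty in Theorem 3 is thus at most $C(y+\sqrt{Ju}+u)/n\le C'(y+\sqrt{J\log(1+J)})/n$. This proves (3.2).

For (3.3), take the finite set $A=\{j>J:n\beta_j^2>\log(ej/J)\}$. The assumption on $(\phi_j)$ and (3.2) give

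$$n\|Z\|_2\le C\sum_{j>J}\min\{n\beta_j^2,\log(ej/J)\}+C\sqrt{J\log(1+J)}.$$

Each minimum is at most $(n\beta_j^2)^{p/2}\log(ej/J)$, and $\log(ej/J)\le C(p,\alpha')(j/J)^{p\alpha'}$. Writing $Q=(nR^2)^p\ge1$, we obtain

$$n\|Z\|_2\le C(p,\alpha')\Big[\sqrt Q\,J^{-p\alpha'}+\sqrt{J\log(1+J)}\Big].$$

Choose $J=(Q/\log(1+Q))^{1/(1+2p\alpha')}\ge1$. Both terms are then at most $C\sqrt{J\log(1+Q)}$, and squaring gives (3.3). □

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** 577–606.

Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33** 2930–2956.

Cai, T. T. and Low, M. G. (2006). Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **34** 2298–2325.

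Carpentier, A., Collier, O., Comminges, L., Tsybakov, A. B. and Wang, Y. (2020). Estimation of the $\ell_2$-norm and testing in sparse linear regression with unknown variance. arXiv:2010.13679.

Chen, W.-K. (2024). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer, Dordrecht.

Colding, T. H. and Minicozzi, W. P. (2012). Generic mean curvature flow I; generic singularities. *Ann. of Math.* **175** 755–833.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45** 923–958.

Donoho, D. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6** 290–323.

Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **24** 1106–1125.

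Federer, H. (1969). *Geometric Measure Theory*. Springer, New York.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* **24** 239–277.

Klemelä, J. (2006). Sharp adaptive estimation of quadratic functionals. *Probab. Theory Related Fields* **134** 539–564.

Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.
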